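\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\spr}{\mathrm{spread}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Calibration below the $2/3$ barrier in every interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A forecaster announces a probability for each bit of an adversarial sequence. The classical bound on its calibration error after $T$ bits is $O(T^{2/3})$, and smaller exponents have recently been obtained. These bounds concern the sequence as a whole and say nothing about a short interval. We give one forecaster which, for all partitions of the sequence into intervals simultaneously, has amortized calibration error $O(x^\gamma)$ on an interval of length $x$. Here $\gamma<2/3$ is an absolute constant, and the bound does not depend on $T$. We then show that amortization can be removed at a polylogarithmic price: a second forecaster has error $x^\gamma\,\mathrm{polylog}(T)$ on every individual interval. For any fixed number $K$ of outcomes we obtain amortized error $O(x^{K/(K+1)}\log 2x)$.
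\end{abstract}

\section{Introduction}

We study the following game. In round $t$ a forecaster announces $p_t\in[0,1]$ and then sees a bit $y_t\in\{0,1\}$. The adversary who picks $y_t$ knows the forecaster's strategy and the entire past, but not the coins tossed in round $t$. The forecaster wants to be \emph{calibrated}: among the rounds in which it says $p$, about a fraction $p$ of the bits should be $1$. Its \emph{calibration error} on a set $I$ of rounds is
\[
\Cal(I):=\sum_{p}\Bigl|\sum_{t\in I:\;p_t=p}(y_t-p)\Bigr| .
\]
Calibration is a stronger requirement than low regret, since anyone with bounded payoffs who best responds to the forecasts has regret $O(\Cal(I))$ on $I$. For the whole sequence $[T]=\{1,\dots,T\}$, Foster and Vohra \cite{FV} obtained expected error $O(T^{2/3})$. This exponent stood for more than two decades.

\begin{theorem}\cite{DDF}
There are a constant $c>0$ and, for each $T$, a forecaster with $\E\,\Cal([T])=O(T^{2/3-c})$. Every forecaster can be forced to have $\E\,\Cal([T])=\Omega(T^{0.54389})$.
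\end{theorem}

A guarantee on $[T]$ lets the errors of one period cancel those of another. A forecaster can therefore be calibrated over a decade and badly wrong in every month. Panigrahy and Popat \cite{PP} addressed the same weakness for regret. They showed that, however the sequence is later cut into intervals, one algorithm has total regret at most what it would get by paying $O(\sqrt x)$ for each interval of length $x$.

We ask whether calibration can also be had at all time scales at once. There are two new obstacles. First, the scales need different forecasts. Long intervals need finely spaced values, whereas a short interval in which no value is repeated can have linear error. Second, the method that beats $2/3$ cancels old errors by deliberately making wrong forecasts, and an interval that sees only the cancellation counts it as error. Our main result overcomes both. Throughout, a \emph{partition} means a partition into intervals.

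\begin{theorem}{\bf (Main Theorem)}\label{main}
There are absolute constants $\gamma\in(1/2,2/3)$ and $\alpha$, and a randomized forecaster that does not know $T$, with the following property. For every adversary, every $T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all partitions $\PP$ of $[T]$ satisfy
\[
\sum_{I\in\PP}\Cal(I)\;\le\;\alpha\sum_{I\in\PP}|I|^{\gamma}+\sqrt{2T\ln(1/\delta)} .
\]
\end{theorem}

The partition may be chosen after the game. The last term is of lower order, because $\sum_I|I|^\gamma\ge T^\gamma$. In particular, for all $x$ simultaneously, consecutive windows of length $x$ have average error $O(x^\gamma)$, no matter how long the game runs.

Without amortization, no nontrivial bound can be independent of $T$.

\begin{observation}\label{impossible}
Against independent fair bits, every forecaster has an interval $I$ of length $x$ with $\Cal(I)\ge x/2$, with probability at least $1-(1-2^{-x})^{\lfloor T/x\rfloor}$.
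\end{observation}

A polylogarithmic dependence on $T$ is enough, and the exponent does not change.

\begin{theorem}\label{each}
Let $\gamma<2/3$ be as in Theorem \ref{main}. For all $T\ge2$ and $\delta\in(0,1)$ there is a forecaster such that, against every adversary, with probability at least $1-\delta$ every interval $I\subseteq[T]$ satisfies
\[
\Cal(I)=O\bigl(|I|^\gamma\log^{5/2}(T/\delta)\bigr).
\]
\end{theorem}

{\bf The exponent:} We use one combinatorial result of \cite{DDF} as a black box, a bound of $O(n^{1-\epsilon})$ for the sign preservation game (Theorem \ref{signs}). Any such bound gives
\[
\gamma=\frac23-\frac{\epsilon}{45+6\epsilon}.
\]
We do not determine the best exponent. In particular, we leave open whether it equals the best exponent for the single interval $[T]$.

{\bf Generalization to more outcomes:} With $K$ outcomes the classical exponent for the whole sequence is $K/(K+1)$. A separate construction attains it in every interval, with amortized error $O_K(x^{K/(K+1)}\log 2x)$ (Theorem \ref{multi}).

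\subsection{Related work}

Regret in every interval is well understood. See \cite{DGS} for individual intervals, and \cite{PP,PHMH} for the amortized bound and its extension to convex losses. The algorithms of \cite{DGS,PHMH} combine learners tuned to different time scales. That approach does not apply here, since an average of calibrated forecasts need not be calibrated.

The sign preservation game was introduced by Qiao and Valiant \cite{QV} for lower bounds. Dagan et al.\ \cite{DDF} turned a variant of it into a forecaster. Later work gives an efficient algorithm \cite{Zhang} and explicit exponents \cite{DF}, and pursues the optimal exponent \cite{gap,exponent,optimal}. To our knowledge these upper bounds all measure error from the first round. On a subinterval, the triangle inequality then gives only a power of $T$. We do not improve the exponent for the whole sequence.

Calibration on prescribed subsequences goes back to \cite{Lehrer,SSV}. Quantitative versions such as \cite{NRRX} fix a grid of $m$ values and give error $\tilde O(x/m+\sqrt{mx})$ on intervals of length $x$. This is $\tilde O(x^{2/3})$ only for $x$ near $m^3$. No method for general subsequences can go below $2/3$: Collina et al.\ \cite{CLNR} prove a lower bound of $\tilde\Omega(T^{2/3})$ with polylogarithmically many subsequences. Theorem \ref{each} shows that the family of all intervals escapes this bound. Liu, Luo and Ratliff \cite{LLR} adapt the error on $[T]$ to the amount of non-stationarity in the data, which is a different goal.

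We borrow several ideas. Rounding a revealed probability is the viewpoint of Hart's minimax proof \cite{Hart}. Forecasting at the endpoints of cells, cancelling old bias first, and otherwise using the first unsaturated cell in a hierarchy of sign games all come from \cite{DDF}. Randomizing across a sign change is due to Foster \cite{Foster}. What we add is the amortized analysis, the two-sided guards and cancellation order that it needs, and the constructions behind Theorems \ref{each} and \ref{multi}.

\subsection{Overview of the proof}

Suppose first that a probability $q_t$ is revealed in each round and we only have to round it. The error on an interval then has two parts. One is the bias caused by rounding. The other is noise, about $\sqrt{N}$ for a value used $N$ times. In Section \ref{proof} we bound both deterministically. In Section \ref{alg} we manufacture suitable numbers $q_t$ by running the algorithm of \cite{PP} separately for each forecast value.

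The rounder keeps a nonnegative balance for each value it uses. Balances grow slowly, but may be cancelled in sudden bursts. Amortization pays for the bursts, because whatever is cancelled in one interval was left standing at the end of an earlier one. So it suffices to bound the net growth in each interval, and the sign game does that.

For the noise we must show that an interval uses few values. Before the rounder refines a cell, it builds up a small \emph{guard} balance at both ends. The guards absorb stray inputs, and rebuilding them takes time. This limits how often the sign game is played, and it confines new bias in an interval of length $x$ to $O(\log 2x)$ resolutions. This is why $T$ does not appear.

To remove amortization (Section \ref{deam}), we let a forecaster refuse the rest of any window in which its error is already large. The amortized bound shows that it refuses at most half of the rounds. These go to a second copy, and so on, so about $\log_2T$ copies serve all rounds.

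\section{Proof of Main theorem}\label{proof}

\subsection{Preliminaries}

We use two known results. The first is the main theorem of \cite{PP}. The form below, with real inputs and a deterministic algorithm, is also the case of linear losses on $[-1,1]$ in \cite[Theorem 2.2]{PHMH}.

\begin{theorem}\cite{PP,PHMH}\label{bettor}
There is an absolute constant $\alpha_0$ such that, for every power of two $m$, a deterministic algorithm can choose $\sigma_i\in[-1,1]$ before seeing $z_i\in[-1,1]$ so that every partition $\PP$ of $[m]$ satisfies
\begin{equation}\label{bet}
\sum_{J\in\PP}\Bigl|\sum_{i\in J}z_i\Bigr|\le\sum_{i=1}^m\sigma_iz_i+\alpha_0\sum_{J\in\PP}\sqrt{|J|}.
\end{equation}
\end{theorem}

After increasing $\alpha_0$, a single algorithm satisfies \eqref{bet} for all $m$ at once (Lemma \ref{anytime}). We call that algorithm a \emph{bettor}.

\begin{Def} (Sign game)
A board has $n$ cells in a row, initially empty. In each move a pointer selects an empty cell. A labeler may then remove any $-$ signs to the left of that cell and any $+$ signs to its right, and must put a sign in the selected cell. The pointer may stop after any move.
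\end{Def}

\begin{theorem}\cite{DDF}\label{signs}
There is $\epsilon\in(0,1]$ such that, for every $n$, a deterministic labeler keeps $O(n^{1-\epsilon})$ signs on the board throughout any game of at most $n$ moves.
\end{theorem}

Fix such an $\epsilon$ and put
\[
\eta:=\epsilon/5,\qquad \gamma:=\frac{2+\eta}{3+2\eta}.
\]
Implicit constants may depend on those of Theorem \ref{signs}. For fixed $u,w>0$ and all $z\ge1$, summing two geometric series gives
\begin{equation}\label{geo}
\sum_{k\ge1}\min\bigl(z2^{-uk},\,2^{wk}\bigr)=O\bigl(z^{w/(u+w)}\bigr).
\end{equation}

\begin{Def} (Rounder)
A rounder has a set of \emph{bins}, each with a value $v(b)\in[0,1]$. Different bins may have the same value. In round $t$ it reads $q_t\in[0,1]$ and deterministically chooses a bin $b_t$. For an interval $I$, let $N_b(I)$ be the number of rounds of $I$ assigned to $b$, and define
\[
\bias(I):=\sum_b\Bigl|\sum_{t\in I:\;b_t=b}(q_t-v(b))\Bigr|,\qquad
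\spr(I):=\sum_b\sqrt{N_b(I)}.
\]
\end{Def}

The Main Theorem will follow from this deterministic statement.

\begin{theorem}\label{round}
There is a rounder such that, for every input sequence, every $T$ and every partition $\PP$ of $[T]$,
\[
\sum_{I\in\PP}\bigl(\bias(I)+\spr(I)\bigr)=O\Bigl(\sum_{I\in\PP}|I|^\gamma\Bigr).
\]
\end{theorem}

\subsection{The rounder}

There are levels $k=1,2,\dots$. When discussing level $k$ we write $n=2^k$, and we set
\[
g_k:=2n^{1-\eta},\qquad B_k:=2n^{1+2\eta}.
\]
Level $k$ has the cells $[j/n,(j+1)/n)$ for $0\le j<n$, the last of which also contains $1$. Each cell has two children at level $k+1$. Cell $j$ owns two bins:
\begin{itemize}
\item Its $+$ bin has value $j/n$ and \emph{threshold} $(j-1)/n$. An input $q$ \emph{exposes} this bin if $q$ is at most the threshold.
\item Its $-$ bin has value $(j+1)/n$ and threshold $(j+2)/n$. An input $q$ exposes this bin if $q$ is at least the threshold.
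\end{itemize}
The \emph{balance} of a $+$ bin $b$ is the sum of $q_t-v(b)$ over the rounds assigned to it so far. For a $-$ bin it is the sum of $v(b)-q_t$. A bin is \emph{loaded} if its balance exceeds $1$, and \emph{clear} otherwise.

Among $+$ bins, a larger threshold has higher \emph{priority}. Among $-$ bins, a smaller threshold has higher priority. Ties are broken by level. If $q$ exposes a bin, it also exposes all bins of the same sign and higher priority.

Each level keeps two boards of the sign game with $n$ cells, one for its even cells and one for its odd cells. Both use the labeler of Theorem \ref{signs}. On input $q$ the rounder acts as follows.

\begin{enumerate}
\item {\bf Cancel.} If $q$ exposes a loaded $+$ bin, choose the loaded $+$ bin of highest priority. Otherwise, if $q$ exposes a loaded $-$ bin, choose the loaded $-$ bin of highest priority.
\item {\bf Deposit.} If no loaded bin is exposed, do the following for $k=1,2,\dots$ until a bin is chosen. Let $c$ be the cell of level $k$ containing $q$.
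\begin{enumerate}
\item If a bin of $c$ has balance less than $g_k$, choose it, preferring $+$.
\item Otherwise, if $c$ has no sign on its board, point at $c$ and let the labeler move. If the game on that board has already had $n$ moves, first erase the board and start a new game.
\item If the bin of $c$ matching its sign has balance less than $B_k$, choose that bin. Otherwise the round \emph{passes} $c$ and goes on to level $k+1$.
\end{enumerate}
\end{enumerate}

Step 2(a) builds the guards. The loop ends because only finitely many balances are nonzero. At level $k$, a deposit raises a balance by an amount in $[0,1/n]$. A cancellation lowers a balance that exceeds $1$ by an amount in $[1/n,1]$. Hence balances at level $k$ stay in $[0,B_k+1]$. Since cancellation comes first, we also have the following.

\begin{observation}\label{clear}
Suppose the input of a deposit round lies in cell $i$ of some level. Then at that level the $+$ bins of all cells $j\ge i+2$ and the $-$ bins of all cells $j\le i-2$ are clear.
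\end{observation}

\subsection{Proof of Theorem \ref{round}}

Fix an interval $I$ of length $x$. Let $a_b$ and $a'_b$ be the balances of bin $b$ just before and just after $I$. Define
\[
U_k(I):=\sum_{b\text{ at level }k}(a'_b-a_b)_+,\qquad
D_k(I):=\sum_{b\text{ at level }k}(a_b-a'_b)_+,
\]
and let $U(I)$ and $D(I)$ be their sums over $k$. Then $\bias(I)=U(I)+D(I)$. Balances start at zero and remain nonnegative, so every partition $\PP$ of $[T]$ satisfies
\begin{equation}\label{charge}
\sum_{I\in\PP}D(I)\le\sum_{I\in\PP}U(I).
\end{equation}

\begin{lemma}\label{growth}
$U(I)=O(x^\gamma)$.
\end{lemma}

\begin{proof}
Fix a level $k$ and consider two consecutive moves on one board, possibly in different games. They select different cells, because the first cell still holds its sign when the second move is requested. The cells have the same parity, so their indices differ by at least $2$. By Observation \ref{clear}, one bin of the second cell is clear at the first move. At the second move its balance is at least $g_k$. The moves are therefore at least $n(g_k-1)\ge n^{2-\eta}$ rounds apart. It follows that at most $2+x/n^{3-\eta}$ games on each board overlap $I$.

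Now let $b$ be a bin of level $k$ with $a'_b>\max(a_b,g_k+1)$. It receives a deposit in $I$. Its last such deposit is made in step 2(c), since its balance at that time exceeds $g_k$. So its cell then carries the sign of $b$. From that round to the end of $I$ the bin is loaded. The labeler cannot remove its sign during this time, because by Observation \ref{clear} a sign is removable only when the matching bin is clear. Thus the sign is still present when the board is erased or when $I$ ends. By Theorem \ref{signs} there are $O\bigl(n^{1-5\eta}(1+x/n^{3-\eta})\bigr)$ such bins.

Each of them contributes at most $B_k+1$ to $U_k(I)$. Every other bin contributes at most $g_k+1$. Hence
\[
U_k(I)=O\bigl(n^{2-\eta}+xn^{-1-2\eta}\bigr).
\]
We also have $U_k(I)\le x/n$ and $U_k(I)\le2n(B_k+1)$. Together these give
\[
U_k(I)=O\Bigl(\min\bigl(x/n,\,n^{2-\eta}\bigr)+\min\bigl(xn^{-1-2\eta},\,n^{2+2\eta}\bigr)\Bigr).
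\]
By \eqref{geo}, $U(I)=O\bigl(x^{(2-\eta)/(3-\eta)}+x^{(2+2\eta)/(3+4\eta)}\bigr)$. Both exponents are less than $\gamma$. \qed
\end{proof}

This bounds the bias. For the spread we count cells, and then levels.

\begin{lemma}\label{cells}
The number of cells of level $k$ that are passed during $I$ is at most
\[
4+\frac{x/n+D_k(I)}{B_k-1}.
\]
\end{lemma}

\begin{proof}
For each passed cell, select one of its bins whose balance is at least $B_k$ in a round of $I$ that passes it. Consider the selected $+$ bins, and let $i$ be the leftmost of their cells. In a round that passes cell $i$, all of these bins except at most two are clear, by Observation \ref{clear}. The same argument applies to the selected $-$ bins, using the rightmost cell.

So, with at most four exceptions, a selected bin $b$ has balance at least $B_k$ at one moment of $I$ and at most $1$ at another. Let $s_b$ be the total amount deposited in $b$ during $I$. If the low moment comes first, then $s_b\ge B_k-1$. If it comes second, then at least $B_k-1$ is cancelled during $I$, which means $s_b+a_b-a'_b\ge B_k-1$. In both cases $s_b+(a_b-a'_b)_+\ge B_k-1$. Summing, and using $\sum_bs_b\le x/n$, proves the lemma. \qed
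\end{proof}

\begin{lemma}\label{levels}
Only $O(\log2x)$ levels receive a deposit during $I$.
\end{lemma}

\begin{proof}
Call a cell of level $k$ \emph{saturated} if both its balances are at least $g_k$, it carries a sign, and the matching balance is at least $B_k$. A saturated cell receives no deposit. We first prove an invariant:
\begin{quote}
If both bins of a child $c'$ of $c$ are loaded, then $c$ is saturated.
\end{quote}
Consider the most recent deposit in $c'$. That round passed $c$ and left it saturated. The balances of $c'$ have not increased since, so both bins of $c'$ have been loaded ever since. There are only two ways for $c$ to lose saturation.

The first is a cancellation in a bin of $c$. If $c$ is cell $j$ of level $k$, then the $+$ threshold of $c'$ is at least $(j-\frac12)/n$ and its $-$ threshold is at most $(j+\frac32)/n$. So each bin of $c'$ has higher priority than the bin of $c$ with the same sign, and no such cancellation occurs.

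The second is the removal or erasure of the sign of $c$. This requires a deposit round whose input lies in another cell of the same board. That input exposes a bin of $c$, and hence a loaded bin of $c'$. This is impossible in a deposit round, and the invariant follows.

Let $k_0=O(\log2x)$ be the least level with $g_{k_0}>x+1$. A balance changes by at most $1$ per round. So if a cell of level at least $k_0$ is passed at some time in $I$, both its bins are loaded throughout $I$.

Let $L$ be the deepest level receiving a deposit in $I$, and assume $L>k_0$. Some cell of level $L-1$ is passed, so both its bins are loaded throughout $I$. By Observation \ref{clear}, the input of every deposit round of $I$ lies in this cell or in one of its two neighbours.

Fix one of these three cells and consider the deposit rounds of $I$ whose inputs lie in it. These inputs share their cell $c_k$ at every level $k\le L-1$. Let $L'\le L$ be the deepest level at which one of these rounds deposits. For $k_0\le k\le L'-2$, the cell $c_{k+1}$ is passed during $I$. By the invariant, $c_k$ is saturated throughout $I$ and receives no deposit. So these rounds deposit only at levels below $k_0$ and at levels $L'-1$ and $L'$. In total at most $k_0+6$ levels receive deposits. \qed
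\end{proof}

Call a bin \emph{active} in $I$ if some deposit round of $I$ chooses it. Put
\[
S(I):=\sum_{b\text{ active in }I}\sqrt{N_b(I)},
\]
where $N_b(I)$ counts cancellations as well as deposits.

\begin{lemma}\label{active}
$S(I)=O\bigl(x^\gamma+D(I)\bigr)$.
\end{lemma}

\begin{proof}
Let $S_k$ be the contribution of level $k$, and let $x_k$ be the number of rounds of $I$ assigned to its active bins. There are $2n$ bins at this level, so $S_k\le\sqrt{2nx}$ by Cauchy--Schwarz. This suffices for $k=1$.

For $k\ge2$, an active bin belongs to a child of a passed cell. By Lemma \ref{cells} the number of active bins at level $k$ is
\[
O\bigl(1+xn^{-2-2\eta}+D_{k-1}(I)\,n^{-1-2\eta}\bigr).
\]
Cauchy--Schwarz and the inequality $\sqrt{st}\le s+t$ give
\[
S_k=O\Bigl(\sqrt{x_k}+xn^{-1-\eta}+\sqrt{xn^{-1-2\eta}D_{k-1}(I)}\Bigr)
=O\bigl(\sqrt{x_k}+xn^{-1-\eta}+D_{k-1}(I)\bigr).
\]
Combining the two bounds,
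\[
S_k=O\Bigl(\sqrt{x_k}+D_{k-1}(I)+\sqrt x\,\min\bigl(\sqrt x\,n^{-1-\eta},\,n^{1/2}\bigr)\Bigr).
\]
By Lemma \ref{levels}, $\sum_k\sqrt{x_k}=O(\sqrt{x\log2x})=O(x^\gamma)$. By \eqref{geo}, the last terms sum to $O\bigl(x^{1/2+1/(6+4\eta)}\bigr)=O(x^\gamma)$. \qed
\end{proof}

It remains to pay for the bins that are used only for cancellation.

\begin{lemma}\label{inactive}
Every partition $\PP$ of $[T]$ satisfies
\[
\sum_{I\in\PP}\spr(I)\le2\sum_{I\in\PP}\bigl(S(I)+\sqrt{|I|}\bigr).
\]
\end{lemma}

\begin{proof}
For a bin $b$ of level $k$ with current balance $a$, let $h_b:=\lceil n(a-1)_+\rceil$. A deposit raises $h_b$ by at most $1$, a cancellation lowers it by at least $1$, and $h_b=0$ when $b$ is clear. Consider the potential $\Psi:=\sum_b\sqrt{h_b}$.

Among the inactive $+$ bins used in $I$, take the one of lowest priority. When it is used, all the others are clear. They receive no deposit in $I$, so they are still clear when $I$ ends. The same holds for $-$ bins. Thus, with at most two exceptions, an inactive bin $b$ used in $I$ starts with $h_b\ge N_b(I)$ and ends with $h_b=0$. Its term in $\Psi$ drops by at least $\sqrt{N_b(I)}$.

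The two exceptions contribute at most $2\sqrt{|I|}$ to the spread. No term of an inactive bin increases, and the terms of the active bins increase by at most $S(I)$ in total. Therefore
\[
\spr(I)-S(I)\le2\sqrt{|I|}+S(I)+\Psi_{\text{before }I}-\Psi_{\text{after }I}.
\]
Sum over $I\in\PP$, and note that $\Psi$ starts at $0$ and is never negative. \qed
\end{proof}

By \eqref{charge} and Lemma \ref{growth}, both $\sum_IU(I)$ and $\sum_ID(I)$ are $O(\sum_I|I|^\gamma)$. This bounds the total bias. Lemmas \ref{active} and \ref{inactive} then give the same bound for the total spread, which proves Theorem \ref{round}.

\section{Algorithm and running time}\label{alg}

We now define the forecaster and finish the proof of Theorem \ref{main}. The forecaster runs the rounder, together with one bettor for each bin.

At the start of round $t$, let $R_t(q)$ be the bin that the rounder would choose on input $q$. Let $f_t(q)\in[-1,1]$ be the next bet of the bettor of that bin. Choose $q_t$ as follows.
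\begin{enumerate}
\item If $f_t(0)\le0$, take $q_t=0$. Otherwise, if $f_t(1)\ge0$, take $q_t=1$.
\item Otherwise, use bisection on $\{0,1/t,\dots,1\}$ to find adjacent points $q'<q''$ with $f_t(q')>0\ge f_t(q'')$. Draw $q_t\in\{q',q''\}$ so that $\E f_t(q_t)=0$.
\end{enumerate}
Give $q_t$ to the rounder, let $b_t=R_t(q_t)$, and announce $p_t=v(b_t)$. After seeing $y_t$, give $z_t:=y_t-q_t$ to the bettor of $b_t$.

\begin{proof}[of Theorem \ref{main}]
Put $G_t:=f_t(q_t)z_t\in[-1,1]$, and condition on the past and on $y_t$. In case 1 we have $G_t\le0$. In case 2,
\[
\E\,G_t=\E\bigl[f_t(q_t)(q'-q_t)\bigr]\le1/t .
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\begin{equation}\label{azuma}
\sum_{t\le T}G_t\le1+\ln T+\sqrt{2T\ln(1/\delta)}.
\end{equation}

A partition $\PP$ of $[T]$ induces a partition of the rounds assigned to each bin. Apply \eqref{bet} to each bettor and sum over bins:
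\[
\sum_{I\in\PP}\sum_b\Bigl|\sum_{t\in I:\;b_t=b}z_t\Bigr|\le\sum_{t\le T}G_t+\alpha_0\sum_{I\in\PP}\spr(I).
\]
We have $y_t-p_t=z_t+(q_t-v(b_t))$, and merging bins of equal value cannot increase the error. Hence
\[
\sum_{I\in\PP}\Cal(I)\le\sum_{t\le T}G_t+\sum_{I\in\PP}\bigl(\bias(I)+\alpha_0\,\spr(I)\bigr).
\]
This holds for every run and every partition. The theorem follows from \eqref{azuma} and Theorem \ref{round}, since $1+\ln T=O(T^\gamma)$ and $T^\gamma\le\sum_I|I|^\gamma$. \qed
\end{proof}

A cell of level $k$ is passed only after at least $2^k$ rounds. So one evaluation of $R_t$ inspects the tops of two priority queues and $O(\log 2t)$ cells, and asks for at most one reply of the labeler per level. Round $t$ needs $O(\log 2t)$ evaluations, and the bettor of \cite{PHMH} takes $O(\log 2t)$ time per step. Apart from the time spent in the sign games, the forecaster uses $\mathrm{polylog}(t)$ arithmetic operations per round.

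\section{Removing the amortization}\label{deam}

We use Theorem \ref{main} as a black box. We need only two further facts: $\Cal$ is subadditive over disjoint sets of rounds, and a single round has error at most $1$.

\begin{proof}[of Theorem \ref{each}]
Set
\[
\ell:=\lfloor\log_2T\rfloor+1,\qquad A:=\alpha+\sqrt{2\ln(T\ell/\delta)},\qquad \theta_j:=4A\ell\,2^{j\gamma}\quad(0\le j<\ell).
\]
Run $\ell$ independent copies of the forecaster of Theorem \ref{main}. Each round is offered to the copies in order until one accepts. Only that copy makes the forecast and sees the bit. If all refuse, forecast $1/2$.

Each copy numbers the offers it receives $1,2,\dots$. A \emph{$j$-window} of the copy consists of the offers whose numbers lie in $(i2^j,(i+1)2^j]$, for some integer $i\ge0$. The error of a window is the calibration error of the rounds accepted in it so far. The copy refuses an offer if, for some $j<\ell$, the $j$-window containing that offer already has error above $\theta_j$. Thus the error of a $j$-window never exceeds $\theta_j+1$. Once a window causes a refusal, its error stays above $\theta_j$, because it accepts nothing more.

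Acceptance is decided from the past, so each copy faces a legitimate adversary on the rounds it accepts. Apply Theorem \ref{main} with failure probability $\delta/(T\ell)$ to every copy and every possible number of accepted rounds, padding with dummy rounds if needed. Since $\gamma>1/2$, with probability at least $1-\delta$ every partition $\PP$ of the accepted rounds of every copy satisfies
\begin{equation}\label{good}
\sum_{J\in\PP}\Cal(J)\le A\sum_{J\in\PP}|J|^\gamma .
\end{equation}
Assume that this holds.

Consider a copy that receives $m$ offers in all. If $2^j\ge m$, its only $j$-window has final error at most $Am^\gamma\le\theta_j$ and causes no refusal. If $2^j<m$, there are at most $2m/2^j$ such windows, and by \eqref{good} their total error is at most $A(2m/2^j)2^{j\gamma}$. The number of refusals they cause is therefore at most
\[
2^j\cdot\frac{A(2m/2^j)2^{j\gamma}}{\theta_j}=\frac m{2\ell}.
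\]
Summing over $j$, the copy refuses at most $m/2$ offers. As $T/2^\ell<1$, every round is accepted by some copy.

Finally, let $I$ be an interval of length $x$. The offers that a copy receives during $I$ are consecutive and number at most $x$. They form a disjoint union of windows, with at most two $j$-windows for each $j$ with $2^j\le x$. By subadditivity,
\[
\Cal(I)\le\ell\sum_{j:\,2^j\le x}2(\theta_j+1)=O\bigl(A\ell^2x^\gamma\bigr),
\]
which is the claimed bound. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLNR} N.~Collina, J.~Lu, G.~Noarov, A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245 (2026).

\bibitem{DDF} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC (2025). arXiv:2406.13668.

\bibitem{DF} E.~Dai, M.~Fishelson. Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623 (2026).

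\bibitem{DGS} A.~Daniely, A.~Gonen, S.~Shalev-Shwartz. Strongly adaptive online learning. ICML (2015).

\bibitem{Foster} D.~Foster. A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior 29 (1999).

\bibitem{FV} D.~Foster, R.~Vohra. Asymptotic calibration. Biometrika 85 (1998).

\bibitem{Hart} S.~Hart. Calibrated forecasts: the minimax proof. arXiv:2209.05863 (2022).

\bibitem{Lehrer} E.~Lehrer. Any inspection is manipulable. Econometrica 69 (2001).

\bibitem{LLR} J.~Liu, H.~Luo, L.~Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490 (2026).

\bibitem{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth, S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651 (2023).

\bibitem{PP} R.~Panigrahy, P.~Popat. Optimal amortized regret in every interval. arXiv:1304.7577 (2013).

\bibitem{PHMH} S.~Pasteris, C.~Hicks, V.~Mavroudis, M.~Herbster. Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824 (2024).

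\bibitem{QV} M.~Qiao, G.~Valiant. Stronger calibration lower bounds via sidestepping. STOC (2021).

\bibitem{SSV} A.~Sandroni, R.~Smorodinsky, R.~Vohra. Calibration with many checking rules. Mathematics of Operations Research 28 (2003).

\bibitem{Zhang} Z.~Zhang. Efficient sequential calibration with $O(T^{2/3-\epsilon})$ error bound. arXiv:2607.12928 (2026).

\bibitem{gap} Narrowing the sequential calibration gap from both sides. arXiv:2612.20611 (2026).

\bibitem{exponent} The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869 (2026).

\bibitem{optimal} Optimal sequential calibration. arXiv:2612.31356 (2026).

\end{thebibliography}

\appendix

\section{Omitted Proofs}

\begin{proof}[of Observation \ref{impossible}]
Call round $t$ unlucky if $p_t<1/2$ and $y_t=1$, or if $p_t\ge1/2$ and $y_t=0$. Given the past and $p_t$, this has probability $1/2$. So, with the stated probability, one of $\lfloor T/x\rfloor$ disjoint windows of length $x$ consists entirely of unlucky rounds. In that window all errors at a given forecast value have the same sign, and each has size at least $1/2$. \qed
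\end{proof}

\begin{lemma}\label{anytime}
With a larger absolute constant $\alpha_0$, one algorithm satisfies \eqref{bet} for all $m\ge1$.
\end{lemma}

\begin{proof}
Run the algorithm of Theorem \ref{bettor} afresh on phases of lengths $1,2,4,\dots$. Given $m$, pad the last phase with zeros and treat the padding as one more piece. Cut the pieces of $\PP$ at phase boundaries, which cannot decrease the left side of \eqref{bet}. A phase of length $2^j\le m$ contains at most three new pieces, each of length at most $2^j$. The sum of square roots therefore grows by $O(\sqrt m)$, and $\sqrt m\le\sum_{J\in\PP}\sqrt{|J|}$. \qed
\end{proof}

\subsection{Generalization to more than two outcomes}

Let outcomes and forecasts lie in a compact convex set $Y\subseteq[0,1]^d$, and define $\Cal$ with the $\ell_1$ norm in place of the absolute value. For $K$ outcomes, take $Y$ to be the simplex of dimension $d=K-1$.

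\begin{theorem}\label{multi}
For every $T\ge2$ there is a forecaster such that, against every adversary and for every $\delta\in(0,1)$, with probability at least $1-\delta$ all partitions $\PP$ of $[T]$ satisfy
\[
\sum_{I\in\PP}\Cal(I)\le\alpha_d\sum_{I\in\PP}|I|^{\frac{d+1}{d+2}}\log(2|I|)+d\sqrt{2T\ln(1/\delta)},
\]
where $\alpha_d$ depends only on $d$.
\end{theorem}

\begin{proof}
\emph{Menus.} Put $m:=\lceil\log_2T\rceil$. Consider the tree of closed dyadic cubes of side $2^{-k}$ that meet $Y$, for $0\le k\le m$. The cell of a node is the intersection of its cube with $Y$. Each leaf is a bin $b$, with a value $v(b)$ in its cell. Let $Y=C_0(b)\supseteq\dots\supseteq C_m(b)$ be the cells on the path to $b$.

Each bin holds vectors $w_0(b),\dots,w_{m-1}(b)\in[-1,1]^d$, specified below. Set $J_m(b):=C_m(b)$. For $k=m-1,\dots,0$, let $u_{k+1}(b)$ maximize $\langle w_k(b),\cdot\rangle$ over $J_{k+1}(b)$, and set
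\[
J_k(b):=\{q\in C_k(b):\langle w_k(b),q-u_{k+1}(b)\rangle\le0\}\supseteq J_{k+1}(b).
\]

We give each node of level $k$ a \emph{menu} of at most $d+1$ bins below it whose sets $J_k(b)$ cover its cell $C$. The menu of a leaf is the leaf itself. At any other node, the bins in the children's menus already cover $C$. So the convex sets $C\setminus J_k(b)$ have empty intersection. By Helly's theorem some $d+1$ or fewer of them do, and we keep those bins. All choices are made by fixed rules. Hence a menu at level $k$ depends only on the vectors $w_j(b)$ with $j\ge k$ and $b$ below that node.

\emph{The forecaster.} For every $y\in Y$, some bin of the root menu has $\langle w_0(b),y-u_1(b)\rangle\le0$. By the minimax theorem, some distribution on this menu makes the expectation nonpositive for all $y\in Y$ at once. Draw $b$ from it and forecast $v(b)$.

After seeing $y_t$, put $u_0(b):=y_t$ and $z_{t,k}:=u_k(b)-u_{k+1}(b)$. Then $\|z_{t,k}\|_\infty\le2^{-k}$, and $\sum_{k<m}z_{t,k}$ is within $d/T$ of $y_t-v(b)$ in $\ell_1$. For $k\ge1$ we have $\langle w_k(b),z_{t,k}\rangle\le0$, because $u_k(b)\in J_k(b)$.

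For each $k$, group the uses of $b$ into consecutive batches of $4^k$. The coordinates of $w_k(b)$ are the bets of $d$ bettors, which are updated only at the end of a batch. Their input is $2^{-k}$ times the sum of $z_{t,k}$ over the batch, a vector in $[-1,1]^d$.

\emph{Error in terms of spread.} Let $Z_{b,k}(I)$ be the sum of $z_{t,k}$ over the uses of $b$ in $I$. We claim that, for each $b$ and each $k\ge1$,
\begin{equation}\label{acc}
\sum_{I\in\PP}\|Z_{b,k}(I)\|_1=O_d\Bigl(\sum_{I\in\PP}\min\bigl(\sqrt{N_b(I)},\,2^{-k}N_b(I)\bigr)\Bigr).
\end{equation}
Call $I$ long if $N_b(I)\ge4^k$, and short otherwise. For short intervals, use $\|z_{t,k}\|_1\le d2^{-k}$.

Suppose there are $r\ge1$ long intervals. Assign each batch, including a final incomplete one, to the interval containing its first use. A long interval $I$ receives at most $2N_b(I)/4^k$ batches. Their sum differs from $Z_{b,k}(I)$ by at most $2d2^k$ in norm. There are at most $r+1$ maximal runs of short intervals, and a run with $N$ uses receives at most $1+N/4^k$ batches. Apply \eqref{bet} in each coordinate, with one piece for each long interval and one for each run. The total payoff of the $d$ bettors is nonpositive, so
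\[
\sum_{I\text{ long}}\|Z_{b,k}(I)\|_1=O_d\Bigl(r2^k+\sum_{I\text{ long}}\sqrt{N_b(I)}+\sum_{I\text{ short}}2^{-k}N_b(I)\Bigr).
\]
Since $2^k\le\sqrt{N_b(I)}$ for long $I$, this proves \eqref{acc}.

For $k=0$, batches are single rounds and \eqref{bet} applies directly. The payoff in each round lies in $[-d,d]$ and has nonpositive conditional mean. So with probability at least $1-\delta$ the total payoff over all bins is at most $d\sqrt{2T\ln(1/\delta)}$. Summing over $b$ and $k$, we obtain
\[
\sum_{I\in\PP}\Cal(I)\le O_d\Bigl(\sum_{I\in\PP}\spr(I)\log(2|I|)\Bigr)+d\sqrt{2T\ln(1/\delta)}.
\]
More precisely, $\spr(I)\log(2|I|)$ may be replaced here by
\[
W(I):=\sum_b\sqrt{N_b(I)}\,\log_2(2N_b(I)),
\]
where the sum is over the bins used in $I$. It remains to bound $\sum_IW(I)$.

\emph{Few bins.} Let $I$ have length $x$, and choose $k$ with $2^k\le x^{1/(d+2)}<2^{k+1}$. Let $e$ be the number of rounds of $I$ in which the total number of uses of the chosen bin reaches a multiple of $4^k$. Only these rounds can change a menu at level $k$, and each changes at most one. The chosen bin always lies in the menu of its ancestor at level $k$. So at most $(d+1)(2^{dk}+e)$ bins are used in $I$. By Cauchy--Schwarz and the inequality of means, for every $\lambda\in(0,1]$,
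\begin{equation}\label{W}
W(I)\le O_{d,\lambda}\bigl(x^{\frac{d+1}{d+2}}\log2x\bigr)+\lambda(k+1)2^ke,
\end{equation}
where we used $\log_2(2x)=O_d(k+1)$.

Let $c_b$ be the number of uses of $b$ so far, and define
\[
\Phi:=\sum_b\sum_{j=0}^{m}(j+1)2^{-j}\,(c_b\bmod4^j).
\]
During $I$, the terms with $j=k$ change by exactly $(k+1)(2^{-k}x-2^ke)$. The other terms increase by at most
\[
\sum_b\sum_j(j+1)\min\bigl(2^j,\,2^{-j}N_b(I)\bigr)\le C_1W(I)
\]
for an absolute constant $C_1\ge1$. Therefore
\[
(k+1)2^ke\le(k+1)2^{-k}x+C_1W(I)+\Phi_{\text{before }I}-\Phi_{\text{after }I}.
\]
Substitute this into \eqref{W} with $\lambda=1/(2C_1)$, move $W(I)/2$ to the left, and sum over $I\in\PP$. Since $\Phi$ starts at $0$ and is nonnegative, we get $\sum_IW(I)=O_d\bigl(\sum_I|I|^{\frac{d+1}{d+2}}\log(2|I|)\bigr)$. \qed
\end{proof}

\end{document}
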